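\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\WR}{\textup{(WR)}}
\newcommand{\WRs}{\textup{(WR$_{\rm sgn}$)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}

\title{\Large\bf K-Stationarity in the Augmented Lagrangian Method for
Second-Order Cone Complementarity Constraints:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

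\noindent{\bf Abstract.}
This paper concerns the augmented Lagrangian method (ALM) of Liang, Zhu, Zhang,
Lin and Zhu for mathematical programs with second-order cone complementarity
constraints (SOCMPCCs). Their main theorem asserts that, when the penalty
parameters are unbounded, a feasible limit point satisfying the
SOCMPCC-weak-Robinson's constraint qualification is K-stationary. We show that
this assertion is false, so it has no proof at full strength. It fails for a
problem in three variables with affine cone maps, even if every subproblem is
solved globally. We then give one short proof of two corrected versions. The
first adds the hypothesis that one scalar multiplier stays bounded along a
subsequence. The second adds no hypothesis on the multipliers. It takes the
constraint qualification in the form used in the original argument, and requires
strict complementarity, with pairs of boundary vectors occurring only in
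two-dimensional cones. This requirement is sharp: every complementary pair that
violates it occurs in a counterexample.

\medskip
\noindent{\bf Keywords.}
Second-order cone complementarity constraints, augmented Lagrangian method,
K-stationary point, weak-Robinson's constraint qualification, counterexample.

\section{Introduction}

Mathematical programs with complementarity constraints (MPCCs) violate the usual
constraint qualifications, and their minimizers need not satisfy the
Karush--Kuhn--Tucker (KKT) conditions \cite{SS}. Replacing the nonnegative orthant
by a product of second-order cones gives the class of SOCMPCCs. Ye and Zhou
\cite{YZ} studied the KKT conditions of this class, in the equivalent form of
K-stationarity. They showed that K-stationarity implies strong stationarity, and
that the converse can fail once a cone has dimension three or more. Hou et al.\
\cite[Example 2.2]{HPD} exhibit the same effect for semidefinite cones under
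strict complementarity.

For MPCCs, the limit points of the augmented Lagrangian method (ALM) were studied
by Izmailov et al.\ \cite{ISU}. Under the MPCC linear independence condition they
obtained Clarke stationarity in general, and strong stationarity when a multiplier
sequence is bounded. Andreani et al.\ \cite{ASS} weakened the constraint
qualification in the bounded case. For second-order cone programs without
complementarity constraints, Andreani et al.\ \cite{AHMRS} introduced
weak-Robinson's constraint qualification (CQ), which is tested only on limits of
eigenvectors, as a tool for convergence proofs.

Recently, Liang et al.\ \cite{LZZLZ} proposed a safeguarded ALM for SOCMPCCs
(Algorithm~\ref{alg} below) and analyzed it under an SOCMPCC version of that CQ.
Their main result \cite[Theorem 3.4]{LZZLZ} is the following.

\begin{quote}
{\bf Claim.} \emph{If the penalty parameters are unbounded, then every feasible
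limit point at which the SOCMPCC-weak-Robinson's CQ holds is K-stationary.}
\end{quote}

\noindent
The argument given for it expands all multipliers spectrally and tracks the
coefficients over six index sets. The results of \cite{ISU,YZ} give reason to doubt
the conclusion, and it is in fact false. Our aim is therefore to determine how much
of the Claim is true and to prove that part simply.

Our contributions are the following.
\begin{itemize}
\item We disprove the Claim (Example~\ref{ex:main}). The vectors tested by the CQ
are linearly independent in this example, so the failure does not depend on any
sign convention.

\item We prove the Claim under either of two extra hypotheses
(Theorem~\ref{thm:main}). One bounds the multiplier of the complementarity
constraint. The other, condition (P), concerns only the position of the limit
point in the cones. The proof handles all multipliers as one vector and needs no
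Jordan algebra. The other convergence statements of \cite{LZZLZ} are correct, and
we reprove them in a few lines (Theorems~\ref{thm:feas} and~\ref{thm:bdd}).

\item We show that condition (P) cannot be relaxed (Theorem~\ref{thm:sharp}).
\end{itemize}

The first corrected version is a conic counterpart of the bounded-multiplier
results in \cite{ISU,ASS}. Its proof is the classical normalization argument
combined with the limiting eigenvectors of \cite{AHMRS}, and it condenses the case
$\eta^*=0$ of \cite{LZZLZ}. The second version uses the CQ along a perturbation of
the iterates. We know of no earlier source for that version or for its sharpness.
No result of \cite{LZZLZ} is used in our proofs.

Section 2 fixes the notation and definitions. Section 3 states the algorithm and
proves the positive results. Section 4 contains the counterexamples, and Section 5
sums up.

\section{Preliminaries}

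We write $\nabla F$ for the transposed Jacobian of a map $F$, and
$x_+=\max\{x,0\}$ componentwise. Let $C$ be a closed convex cone with polar
$C^\circ$. The projection $\Pi_C$ is nonexpansive and positively homogeneous, and
Moreau's decomposition states that
\[
x=\Pi_C(x)+\Pi_{C^\circ}(x),\qquad \ip{\Pi_C(x)}{\Pi_{C^\circ}(x)}=0 .
\]
The function $\frac12\dist^2(x,C)=\frac12\|\Pi_{C^\circ}(x)\|^2$ has gradient
$\Pi_{C^\circ}(x)$.

Let $\K=\K_1\times\dots\times\K_J\subset\R^m$, where
$\K_i=\{(x_1,\tilde x)\in\R\times\R^{m_i-1}: x_1\ge\|\tilde x\|\}$. Then
$\K^\circ=-\K$. Put $\bd^+\K_i=\bd\K_i\setminus\{0\}$ and
$\hat x=(x_1,-\tilde x)$. For orthogonal $x,x'\in\K_i$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:orth}
x\in\inte\K_i\ \Rightarrow\ x'=0,\qquad\qquad
x\in\bd^+\K_i\ \Rightarrow\ x'\in\R_+\hat x .
\end{equation}
A \emph{frame} of $x\in\R^{m_i}$ is a pair of eigenvectors
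$u_1=\frac12(1,-\omega)$, $u_2=\frac12(1,\omega)$, where $\|\omega\|=1$ and
$\tilde x=\|\tilde x\|\omega$. (If $m_i=1$, the frame is the single vector $1$.)
With $\nu_j=x_1+(-1)^j\|\tilde x\|$, every frame satisfies \cite{FLT}
\begin{equation}\label{eq:spec}
x=\nu_1u_1+\nu_2u_2,\qquad
\Pi_{\K_i^\circ}(x)=\min\{\nu_1,0\}u_1+\min\{\nu_2,0\}u_2 .
\end{equation}

The problem under study is
\begin{equation}\label{eq:prob}
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\ \ h(z)=0,\ \ G(z)\in\K,\ \
H(z)\in\K,\ \ \ip{G(z)}{H(z)}=0,
\end{equation}
where $f,g,h,G,H$ are continuously differentiable on $\R^n$ with values in
$\R,\R^p,\R^q,\R^m,\R^m$. Two vectors of $\K$ have a nonnegative inner product, so
the constraints are equivalent to $F(z)\in C$, where from now on
\[
F=\big(g,\,h,\,\ip GH,\,G,\,H\big),\qquad
C=\R^p_-\times\{0\}^q\times\R_-\times\K\times\K .
\]

For a feasible point $z^*$ we always write $a=G(z^*)$ and $b=H(z^*)$. Then
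$\ip{a_i}{b_i}=0$ for all $i$. By \eqref{eq:orth}, each index lies in exactly one of
the following sets.
\[
\begin{array}{c|cccccc}
 & I_1&I_2&I_3&I_4&I_5&I_6\\ \hline
a_i\in & \{0\}&\inte\K_i&\bd^+\K_i&\{0\}&\bd^+\K_i&\{0\}\\
b_i\in & \inte\K_i&\{0\}&\bd^+\K_i&\bd^+\K_i&\{0\}&\{0\}
\end{array}
\]

We state the CQ in terms of subspaces. Let $x^k\to z^*$. A \emph{limit subspace}
for $G$ along $\{x^k\}$ is a product $U=U_1\times\dots\times U_J$ in which
\begin{itemize}
\item $U_i=\{0\}$ if $a_i\in\inte\K_i$, and $U_i=\R\hat a_i$ if $a_i\in\bd^+\K_i$;
\item $U_i$ is spanned by the limit of a convergent sequence of frames of
$G_i(x^k)$ if $a_i=0$.
\end{itemize}
Limit subspaces $V$ for $H$ are defined likewise, with $b$ in place of $a$.

\begin{lema}\label{lem:frame}
Let $U$ be a limit subspace for $G$ along $\{x^k\}$, let $a_i=0$, and let $t_k>0$.
If $G_i(x^k)/t_k$ or $\Pi_{\K_i^\circ}(G_i(x^k)/t_k)$ converges, then its limit
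lies in $U_i$.
\end{lema}
\begin{proof}
By \eqref{eq:spec}, the $k$th term lies in the span of the $k$th frame. The
orthogonal projections onto these spans converge to the projection onto $U_i$.
\end{proof}

\begin{defi}\label{def:cq}
A feasible point $z^*$ satisfies \WR{} if every sequence $x^k\to z^*$ has a
subsequence with limit subspaces $U,V$ for which the system
\begin{equation}\label{eq:cq}
\begin{gathered}
\nabla g(z^*)\lambda+\nabla h(z^*)\mu+\nabla G(z^*)\alpha+\nabla H(z^*)\beta=0,\\
\lambda\ge0,\qquad \ip{\lambda}{g(z^*)}=0,\qquad \alpha\in U,\qquad \beta\in V
\end{gathered}
\end{equation}
has only the zero solution. The weaker condition \WRs{} is obtained by adding
$\alpha,\beta\in\K^\circ$ to \eqref{eq:cq}.
\end{defi}

\begin{remark}
The SOCMPCC-weak-Robinson's CQ \cite[Definition 2.2]{LZZLZ} asks for ``positive
linear independence'' of the gradients of $h$, the active gradients of $g$, and the
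images under $\nabla G_i(z^*)$ and $\nabla H_i(z^*)$ of the vectors that span $U_i$
and $V_i$ above. It does not say which coefficients are restricted in sign. The
proof in \cite{LZZLZ} applies it to cone coefficients of both signs, which is \WR.
Giving the cone coefficients the sign of Lagrange multipliers, as in \cite{AHMRS},
yields \WRs. We treat both readings.
\end{remark}

For K-stationarity we use the equivalent KKT form, due to \cite{YZ} and also used
in \cite{LZZLZ}.

\begin{defi}
A feasible point $z^*$ is \emph{K-stationary} if some
$y=(\lambda,\mu,\eta,\Lambda,\Gamma)$ satisfies
\begin{gather}
\nabla f(z^*)+\nabla F(z^*)y=0,\label{eq:kkt}\\
y\in C^\circ,\qquad \ip{y}{F(z^*)}=0.\label{eq:comp}
\end{gather}
\end{defi}

Each factor of $C$ contributes a nonpositive term to $\ip y{F(z^*)}$, so the
orthogonality in \eqref{eq:comp} holds factor by factor. The product rule gives
\begin{equation}\label{eq:prod}
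\nabla F(z^*)y=\nabla g(z^*)\lambda+\nabla h(z^*)\mu
+\nabla G(z^*)(\Lambda+\eta b)+\nabla H(z^*)(\Gamma+\eta a).
\end{equation}

\section{The ALM for SOCMPCC}

We use the standard conic form of the augmented Lagrangian \cite{ShS},
\[
L_\rho(z,\bar y)=f(z)+\frac1{2\rho}\big\|\Pi_{C^\circ}\big(\bar y+\rho F(z)\big)\big\|^2,
\qquad \bar y=(\bar\lambda,\bar\mu,\bar\eta,\bar\Lambda,\bar\Gamma).
\]
It exceeds the function in \cite{LZZLZ} by
$(\|\bar\Lambda\|^2+\|\bar\Gamma\|^2)/(2\rho)$. This term does not depend on $z$ and
stays bounded during the algorithm.

\subsection{Algorithm and feasibility}

\begin{alg}[\cite{LZZLZ}]\label{alg}
Fix $\epsilon_k\downarrow0$, $\tau>1$, $\sigma\in(0,1)$, $\rho_0>0$, a nonempty
compact convex set $B\subset\K^\circ$, and a point $\bar y^0$ of
\[
Y=[0,\lambda_{\max}]^p\times[\mu_{\min},\mu_{\max}]^q
\times[\eta_{\min},\eta_{\max}]\times B\times B .
\]
For $k=0,1,\dots$ perform the following steps.

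\smallskip\noindent{\bf Step 1.}
Find $z^k$ with $\|\nabla_zL_{\rho_k}(z^k,\bar y^k)\|\le\epsilon_k$.

\smallskip\noindent{\bf Step 2.}
Set $y^k=(\lambda^k,\mu^k,\eta^k,\Lambda^k,\Gamma^k)
=\Pi_{C^\circ}(\bar y^k+\rho_kF(z^k))$ and $\bar y^{k+1}=\Pi_Y(y^k)$.

\smallskip\noindent{\bf Step 3.}
Compute the residuals
\begin{gather*}
r_1^k=\big\|\big(\min\{\lambda^k,-g(z^k)\},\ h(z^k),\
\min\{\eta^k,-\ip{G(z^k)}{H(z^k)}\}\big)\big\|_\infty,\\
r_2^k=\|\Lambda^k-\bar\Lambda^k\|/\rho_k,\qquad
r_3^k=\|\Gamma^k-\bar\Gamma^k\|/\rho_k .
\end{gather*}
Keep $\rho_{k+1}=\rho_k$ if $k=0$ or if $r_j^k\le\sigma r_j^{k-1}$ for $j=1,2,3$.
Otherwise take $\rho_{k+1}=\tau\rho_k$.
\end{alg}

In \cite{LZZLZ} the first three components of $y^k$ carry the index $k+1$, and the
run stops when $\|z^k-z^{k-1}\|\le\varepsilon$. The convergence statements concern
infinite runs, so we omit this test; see also Remark~\ref{rem:robust}.

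In the rest of this section, $z^k\to z^*$ along an infinite index set $S$, and
limits are taken along $S$. Steps 1 and 2 and Moreau's decomposition give
\begin{gather}
\nabla f(z^k)+\nabla F(z^k)y^k\to0,\label{eq:akkt}\\
s^k:=F(z^k)+(\bar y^k-y^k)/\rho_k\in C,\qquad y^k\in C^\circ,\qquad
\ip{y^k}{s^k}=0.\label{eq:slack}
\end{gather}
Either $\rho_k\to\infty$, or $\rho_k$ is eventually constant and the three residuals
tend to zero geometrically. In the first case the boundedness of $\{\bar y^k\}$
yields
\begin{equation}\label{eq:ratio}
y^k/\rho_k\to\Pi_{C^\circ}(F(z^*)).
\end{equation}

\begin{thm}\label{thm:feas}
Let $\rho_k\to\infty$. Then $z^*$ is a stationary point of
$\frac12\dist^2(F(\cdot),C)$. If the values $L_{\rho_k}(z^k,\bar y^k)$ are bounded
above, then $z^*$ is feasible.
\end{thm}
\begin{proof}
Dividing \eqref{eq:akkt} by $\rho_k$ and using \eqref{eq:ratio} gives
$\nabla F(z^*)\Pi_{C^\circ}(F(z^*))=0$. If $f(z^k)+\|y^k\|^2/(2\rho_k)$ is bounded
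above, then $y^k/\rho_k\to0$, so $F(z^*)\in C$ by \eqref{eq:ratio}.
\end{proof}

\subsection{Convergence analysis}

We begin with the cases that need no constraint qualification.

\begin{thm}\label{thm:bdd}
If $\{\rho_k\}$ is bounded, or if $\{y^k\}_{k\in S}$ has a bounded subsequence, then
$z^*$ is feasible and K-stationary.
\end{thm}
\begin{proof}
The first hypothesis implies the second, so we may assume $y^k\to y\in C^\circ$.
Then \eqref{eq:akkt} gives \eqref{eq:kkt}. It remains to show that $F(z^*)$ lies in
$C$ and is orthogonal to $y$. If $\rho_k\to\infty$, then $s^k\to F(z^*)$ and both
facts follow from \eqref{eq:slack}. If $\{\rho_k\}$ is bounded, the same reasoning
applies to the last two factors of $C$, because $r_2^k,r_3^k\to0$. For the first
three factors, both facts follow directly from $r_1^k\to0$.
\end{proof}

The corrected form of the Claim involves the following condition on $(a,b)$:
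\begin{equation}
\text{every index $i$ lies in $I_1\cup I_2$, or lies in $I_3$ and has $m_i=2$.}
\tag{P}
\end{equation}

\begin{thm}\label{thm:main}
Let $\rho_k\to\infty$ and let $z^*$ be feasible. Then $z^*$ is K-stationary in each
of the following cases:
\begin{itemize}
\item[\rm(a)] \WRs{} holds at $z^*$ and $\liminf_{k\in S}\eta^k<\infty$;
\item[\rm(b)] \WR{} and {\rm(P)} hold at $z^*$.
\end{itemize}
\end{thm}
\begin{proof}
In case (a), first shrink $S$ so that $\{\eta^k\}_{k\in S}$ is bounded. By
Theorem~\ref{thm:bdd}, it suffices to rule out $\|y^k\|\to\infty$. Suppose this
happens, and pass to a subsequence along which $y^k/\|y^k\|$ converges to a unit
vector $y=(\lambda,\mu,\eta,\Lambda,\Gamma)$. Put $t_k=\|y^k\|/\rho_k$. By
\eqref{eq:ratio} and feasibility, $t_k\to0$, and so $s^k\to F(z^*)$. Dividing
\eqref{eq:akkt}, the last two relations in \eqref{eq:slack}, and the definition of
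$y^k$ by $\|y^k\|$, we obtain
\begin{equation}\label{eq:lim}
\nabla F(z^*)y=0,\qquad \ip y{F(z^*)}=0,\qquad
y=\lim\Pi_{C^\circ}\big(F(z^k)/t_k\big)\in C^\circ .
\end{equation}

\emph{Step 1: $\eta>0$.}
Apply \WRs{} to $\{z^k\}_{k\in S}$ to get limit subspaces $U,V$. We have
$\Lambda_i\in U_i$, by \eqref{eq:orth} if $a_i\ne0$ and by Lemma~\ref{lem:frame} if
$a_i=0$. Likewise $\Gamma\in V$. If $\eta=0$, then \eqref{eq:prod} shows that
$(\lambda,\mu,\Lambda,\Gamma)$ is a nonzero solution of \eqref{eq:cq} with
$\Lambda,\Gamma\in\K^\circ$, which is excluded. Hence $\eta>0$. In case (a) we have
$\eta=\lim\eta^k/\|y^k\|=0$, so that case is proved. From now on assume (b).

\emph{Step 2: we may assume $a=0$ and $b\in\inte\K$.}
For $i\in I_2$, exchange $G_i$ and $H_i$. For $i\in I_3$, the cone $\K_i$ is the
planar quadrant generated by the orthogonal vectors $a_i$ and $b_i$; exchange the
components of $G_i$ and $H_i$ along $a_i$. Make the same exchanges in
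$(\Lambda,\Gamma)$. Together they form an orthogonal map of $\R^{2m}$ that preserves
$\K\times\K$ and the function $\ip GH$, so \eqref{eq:lim} is preserved. The pair
$(a,b)$ becomes $(0,a+b)$, and $a+b\in\inte\K$. Condition \WR{} is preserved too,
because limit subspaces are mapped to limit subspaces. This is clear for
$i\in I_1\cup I_2$. For $i\in I_3$, the space $U_i\times V_i=\R b_i\times\R a_i$ is
mapped to $\R^2\times\{0\}$, and every frame in $\R^2$ spans $\R^2$. The next step
uses only \eqref{eq:lim}, \WR, $\eta>0$, $z^k\to z^*$ and $t_k\to0$.

\emph{Step 3: a perturbed sequence violates \WR.}
Since $b\in\inte\K$, we have $\Gamma=0$. Put $d^k=G(z^k)/t_k$. By \eqref{eq:lim} and
$\eta>0$,
\[
\Pi_{\K^\circ}(d^k)\to\Lambda,\qquad \ip{d^k}{H(z^k)}\to\eta .
\]
The sequence $\{d^k\}$ is bounded. Otherwise some limit point of $d^k/\|d^k\|$ would
be a unit vector of $\K$ orthogonal to $b\in\inte\K$. So we may assume $d^k\to d$,
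and then
\begin{equation}\label{eq:pos}
\ip{d}{\Lambda+\eta b}=\|\Lambda\|^2+\eta^2>0 .
\end{equation}
Consider the polyhedral cone
\[
D=\big\{\alpha\in\R^m:\ \nabla g(z^*)\lambda'+\nabla h(z^*)\mu'+\nabla G(z^*)\alpha=0
\text{ for some $\mu'$ and $\lambda'\ge0$ with }\lambda'\perp g(z^*)\big\}.
\]
It contains $\Lambda+\eta b$ by \eqref{eq:prod} and \eqref{eq:lim}. Hence
$d\notin D^\circ$ by \eqref{eq:pos}, that is, $\Pi_D(d)\ne0$. It also contains
$\ker\nabla G(z^*)$, so $D^\circ$ lies in the range of $\nabla G(z^*)^T$. Choose $v$
with $\nabla G(z^*)^Tv=\Pi_{D^\circ}(d)$, and put $x^k=z^k-t_kv$. Then $x^k\to z^*$,
and since $G$ is continuously differentiable,
\[
\frac{G(x^k)}{t_k}=d^k-\int_0^1\nabla G(z^k-\theta t_kv)^Tv\,d\theta
\ \to\ d-\Pi_{D^\circ}(d)=\Pi_D(d).
\]
By Lemma~\ref{lem:frame}, $\Pi_D(d)$ lies in every limit subspace $U$ along every
subsequence of $\{x^k\}$. It also lies in $D$, so \eqref{eq:cq} has a solution with
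$\alpha=\Pi_D(d)\neq0$ and $\beta=0$. This contradicts \WR.
\end{proof}

\begin{remark}
Since $\eta^k=(\bar\eta^k+\rho_k\ip{G(z^k)}{H(z^k)})_+$, the extra hypothesis in (a)
says that $\rho_k\ip{G(z^k)}{H(z^k)}$ is bounded above along some subsequence of
$S$. Part (a) allows all six types of indices and both readings of the CQ.
\end{remark}

\section{Counterexamples}

The next lemma turns a minimizer that is not K-stationary into a run of the
algorithm. It adapts the global convergence argument of Birgin et al.\ \cite{BFM} to
the penalty test of Algorithm~\ref{alg}. It holds for every choice of the
parameters.

\begin{lema}\label{lem:run}
Let $f(z)\to+\infty$ as $\|z\|\to\infty$. Suppose that \eqref{eq:prob} has a unique
global minimizer $z^*$ and that $z^*$ is not K-stationary. In Step 1, let $z^k$ be a
global minimizer of $L_{\rho_k}(\cdot,\bar y^k)$. Then $\rho_k\to\infty$ and
$z^k\to z^*$.
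\end{lema}
\begin{proof}
Such minimizers exist because $L_\rho\ge f$, and the gradient vanishes at them.
Since $C+\rho_kF(z^*)\subset C$, we have
$\dist(\bar y^k+\rho_kF(z^*),C)\le\dist(\bar y^k,C)$. Comparing $z^k$ with $z^*$
therefore gives
\begin{equation}\label{eq:glob}
L_{\rho_k}(z^k,\bar y^k)=f(z^k)+\frac{\|y^k\|^2}{2\rho_k}
\le f(z^*)+\frac{\|\Pi_{C^\circ}(\bar y^k)\|^2}{2\rho_k}.
\end{equation}
The right side is bounded, so $\{z^k\}$ is bounded. Let $z^k\to z^\dagger$ along an
index set $S$. If $\rho_k\to\infty$, then $z^\dagger$ is feasible by
Theorem~\ref{thm:feas}, and $f(z^\dagger)\le f(z^*)$ by \eqref{eq:glob}. Thus
$z^\dagger=z^*$, as required.

It remains to exclude bounded $\{\rho_k\}$. In that case $z^\dagger$ is feasible and
K-stationary by Theorem~\ref{thm:bdd}. We claim that, along $S$,
\[
y^k-\Pi_{C^\circ}(\bar y^k)
=y^k-(\bar\lambda^k,\bar\mu^k,\bar\eta^k_+,\bar\Lambda^k,\bar\Gamma^k)\to0 .
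\]
For $\mu$ and $\eta$ this follows from the feasibility of $z^\dagger$. For $\Lambda$
and $\Gamma$ it follows from $r_2^k,r_3^k\to0$. For $\lambda$, note that
\[
0\le\bar\lambda^{k+1}\le\lambda^k\le\bar\lambda^k+\rho_kg(z^k)_+
\qquad\text{for all }k,
\]
where $\|g(z^k)_+\|_\infty\le r_1^k$ is summable. Hence $\bar\lambda^k$ converges,
and $\lambda^k$ has the same limit. This proves the claim. Now \eqref{eq:glob} gives
$f(z^\dagger)\le f(z^*)$, so $z^*=z^\dagger$ is K-stationary, a contradiction.
\end{proof}

\begin{ex}[The Claim is false]\label{ex:main}
Let $\K$ be the second-order cone in $\R^3$, and consider
\[
\min\ \|z\|^2+z_3\quad\text{s.t.}\quad
G(z)=\begin{pmatrix}z_1\\1\\z_3\end{pmatrix}\in\K,\quad
H(z)=\begin{pmatrix}z_2\\-1\\0\end{pmatrix}\in\K,\quad
\ip{G(z)}{H(z)}=0 .
\]
The constraints read $z_1\ge\sqrt{1+z_3^2}$, $z_2\ge1$ and $z_1z_2=1$. Hence
$z^*=(1,1,0)$ is the only feasible point. There $a=(1,1,0)$ and $b=(1,-1,0)$ both lie
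in $\bd^+\K$. Up to the factor $\frac12$, the CQ tests only the vectors
\[
\nabla G(z^*)\hat a=(1,0,0),\qquad \nabla H(z^*)\hat b=(0,1,0).
\]
They are linearly independent, so the CQ holds under every sign convention.

If $y$ satisfies \eqref{eq:comp}, then $\Lambda\in\R\hat a$ by \eqref{eq:orth}, so
the third coordinate of $\Lambda$ is zero. Neither $H$ nor $\ip GH$ depends on
$z_3$. The third equation in \eqref{eq:kkt} therefore reads $1=0$, and $z^*$ is not
K-stationary. By Lemma~\ref{lem:run}, Algorithm~\ref{alg} has a run with
$\rho_k\to\infty$ and $z^k\to z^*$. Every hypothesis of the Claim holds and its
conclusion fails.
\end{ex}

\begin{remark}
The example locates a gap in the proof of \cite[Theorem 3.4]{LZZLZ}. When the
normalized limit has $\eta>0$, that proof collects the coefficients of
$\Lambda+\eta b$ and $\Gamma+\eta a$ and needs one of them to be nonzero. It argues
this only through an index in $I_4$. In Example~\ref{ex:main} the set $I_4$ is empty,
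and \eqref{eq:lim} forces $\Lambda=-\eta b$ and $\Gamma=-\eta a$, so all the
coefficients vanish. The example also shows that, with the definitions given in
\cite{LZZLZ}, the CQ does not make local minimizers K-stationary.
\end{remark}

\begin{remark}\label{rem:robust}
Two natural attempts to rescue the Claim also fail.

(i) \emph{Restoring the stopping test.} Add a variable on which no function depends,
and give it the value $(-1)^k(1+\varepsilon)$ at iteration $k$. The test
$\|z^k-z^{k-1}\|\le\varepsilon$ is then never met, and both limit points are
counterexamples.

(ii) \emph{Weakening the conclusion.} Replace $z_3$ by $z_3^2$ in $G$. The feasible
set and the two tested vectors are unchanged, and Lemma~\ref{lem:run} still applies.
Now $\nabla f(z^*)+\nabla G(z^*)\alpha+\nabla H(z^*)\beta$ has third coordinate $1$
for all $\alpha,\beta\in\R^3$. So strong, Mordukhovich, Clarke and weak stationarity
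all fail at the limit point.
\end{remark}

The following theorem shows that (P) is the weakest condition on $(a,b)$ under which
Theorem~\ref{thm:main}(b) holds. The auxiliary variable $w$ is modeled on the example
of Scheel and Scholtes \cite{SS} of an MPCC minimizer that is not strongly
stationary.

\begin{thm}\label{thm:sharp}
Let $a,b\in\K$ be orthogonal and violate {\rm(P)}. Then there is a problem
\eqref{eq:prob} with affine $g,G,H$ and strongly convex quadratic $f$ whose unique
global minimizer $z^*$ has the following properties: $(G(z^*),H(z^*))=(a,b)$,
condition \WR{} holds, and $z^*$ is not K-stationary. Moreover,
Algorithm~\ref{alg} has a run with $\rho_k\to\infty$ and $z^k\to z^*$.
\end{thm}
\begin{proof}
Take an index $i$ that violates (P). Let $c\in\R^m$ be a unit vector supported on
block $i$, where it is a positive multiple of
\[
\hat b_i\ \ (i\in I_4),\qquad \hat a_i\ \ (i\in I_5),\qquad
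(1,0,\dots,0)\ \ (i\in I_6),\qquad (0,\omega)\ \ (i\in I_3,\ m_i\ge3).
\]
In the last case $\omega\neq0$ is orthogonal to $\tilde a_i$, and hence to
$\tilde b_i$. In all cases $\ip ca=\ip cb=0$. Moreover, $\ip c\Lambda\le0$ for every
$\Lambda\in\K^\circ$ that is orthogonal to $a$ or to $b$. In the first three cases
this holds because $c\in\K$, and in the last it follows from \eqref{eq:orth}.

For $z=(u,v,w)\in\R^m\times\R^m\times\R$, let
\[
f(z)=\|z\|^2+\sqrt m\,w-\ip c{u+v},\qquad G(z)=a+u,\qquad H(z)=b+v .
\]
Let $g(z)\le0$ consist of the $2m$ scalar inequalities $\pm(u_j-v_j)-w\le0$. The
point $z^*=0$ is feasible. At any feasible point,
\[
\ip uv=\ip{G(z)-a}{H(z)-b}=-\ip{G(z)}b-\ip a{H(z)}\le0 .
\]
Hence $\ip c{u+v}\le\|u+v\|\le\|u-v\|\le\sqrt m\,w$, so $f(z)\ge\|z\|^2$. Thus $z^*$
is the unique global minimizer.

In \eqref{eq:cq}, the $w$-equation says that the entries of $\lambda\ge0$ sum to
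zero, so $\lambda=0$. The other equations then give $\alpha=\beta=0$. Hence \WR{}
holds.

Finally, let $y$ satisfy \eqref{eq:comp}. The function $g$ is constant in the
direction $(c,c,0)$, so
\[
\big\langle\nabla f(0)+\nabla F(0)y,\ (c,c,0)\big\rangle
=-2+\ip c{\Lambda+\eta b}+\ip c{\Gamma+\eta a}\le-2 .
\]
Thus \eqref{eq:kkt} fails. Lemma~\ref{lem:run} supplies the run.
\end{proof}

Our last example shows that \WR{} cannot be replaced by \WRs{} in
Theorem~\ref{thm:main}(b).

\begin{ex}
Let $\K$ be the second-order cone in $\R^2$, and take $f(z)=\|z\|^2+z_2$,
$G(z)=(z_1,z_2^2)$ and $H(z)=(1,0)$. The only feasible point is $z^*=0$. The single
index lies in $I_1$, so (P) holds. We have $V=\{0\}$, and
$\nabla G(0)\alpha=(\alpha_1,0)$ is nonzero for every nonzero $\alpha\in\K^\circ$.
Hence \WRs{} holds. The second equation in \eqref{eq:kkt} reads $1=0$, and
Lemma~\ref{lem:run} applies once more.
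\end{ex}

\section{Conclusions}

With unbounded penalty parameters, feasibility and the SOCMPCC-weak-Robinson's CQ do
not imply that a limit point of the ALM is K-stationary, or even weakly stationary.
Theorem 3.4 of \cite{LZZLZ} therefore needs an additional hypothesis. Under either
reading of the CQ, it is enough that the scalar multiplier $\eta^k$ be bounded along
a subsequence converging to the limit point. Under the reading \WR, the theorem is
valid for all problems with a given pair $(G(z^*),H(z^*))$ if and only if that pair
satisfies (P). The statements of \cite{LZZLZ} on feasibility and on bounded penalty
parameters are unaffected.

\end{document}
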